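# Gray Codes for Unconditionally Equivalent Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the directed acyclic graphs (DAGs) in an unconditional equivalence class (UEC) can be listed, without repetition, so that each arises from its predecessor by inserting, deleting or reversing one edge. Such a Gray code need not exist for a Markov equivalence class. We prove that every UEC has one, that it can be generated with polynomial delay, and we determine exactly which UECs have a cyclic one. If the source nodes are fixed, insertions and deletions suffice. The proof of this includes a listing of all DAGs on $n$ labelled nodes by single insertions and deletions. Finally, again in contrast with Markov equivalence, the size of a UEC is #P-complete to compute and hard to approximate.

## 1. Introduction

Independence tests determine a causal DAG only up to an equivalence class, and many later tasks run through the members of that class one at a time. Chickering (1995) showed that each *Markov equivalence class (MEC)* is connected under single edge reversals. However, these reversals do not always allow a tour without repetitions. Wienöbst et al. (2023) proved that an MEC can be listed with at most three reversals between consecutive DAGs, and that two do not suffice.

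When only marginal independence is tested, the classes are the *unconditional equivalence classes (UECs)*. Textor et al. (2015) described their members and gave enumeration procedures, without bounding the difference between consecutive outputs. Markham et al. (2022) proved that each UEC is connected under single edge insertions, deletions and reversals, and Deligeorgaki et al. (2023) studied moves between different UECs. By a theorem of Sekanina (1960), connectivity yields a listing with at most three moves per step, and we know of no better bound in the literature.

We show that one move per step is always enough. Thus the graph that Markham et al. proved to be connected has a Hamilton path. We also decide when it has a Hamilton cycle, remove the need for reversals when the sources are known, and settle the complexity of counting its vertices.

## 2. Results

We identify a digraph on the node set $V$ with its set of edges, and write $\bar e$ for the reverse of an edge $e$. The parents and descendants of $v$ are $\mathrm{pa}(v)$ and $\mathrm{de}(v)$, with $v\in\mathrm{de}(v)$. A *source* is a node without parents. The *unconditional dependence graph* of a DAG joins two nodes when they are $d$-connected given $\emptyset$. Equivalently, it joins them when they descend from a common source (Markham et al., 2022, Theorem 1). Throughout, $\mathcal U$ is such a graph and $[\mathcal U]$ is its UEC, the set of all DAGs that give rise to it.

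A *move* inserts, deletes or reverses one edge. The moves between members of a UEC are exactly those of Markham et al. (2022, Lemmas 4 and 5): insertions and deletions of edges that are partially weakly covered or implied by transitivity, and reversals of weakly covered edges. We will not need these descriptions.

A *Gray code* of a family of DAGs lists each member once, so that consecutive entries differ by a move (see Mütze, 2023, for background). It is *cyclic* if its last and first entries also differ by a move, or if it has only one entry. It is *reversal-free* if it uses only insertions and deletions. We use two standard constructions.

*Sweeps.* Let $O$ be a finite set and $y\in O$. A *$y$-sweep* of $O$ is the binary reflected Gray code on the subsets of $O$, with $y$ as the most significant coordinate. It changes one element at a time, starts at $\emptyset$ and ends at $\{y\}$. For any $y'\in O\setminus\{y\}$, the coordinates can be ordered so that the second entry is $\{y'\}$.

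*Products.* In a product of two families, a move changes one coordinate by a move. Gray codes $x_1,\dots,x_p$ and $y_1,\dots,y_q$ give a Gray code of the product: for each $y_j$ in turn, run through the $x_i$, alternately forwards and backwards. If the first code is cyclic and $p\ge2$, then the product has a cyclic Gray code. To obtain it, apply the same procedure to $x_2,\dots,x_p$ only, and then append $(x_1,y_q),\dots,(x_1,y_1)$.

### 2.1 Gray Codes for Unconditional Equivalence Classes

Let $C_1,\dots,C_k$ be the distinct closed neighborhoods in $\mathcal U$ that are cliques. In every $\mathcal D\in[\mathcal U]$, these are exactly the sets $\mathrm{de}(s)$ with $s$ a source (cf. Markham et al., 2022, Lemma 2). Indeed, the closed neighborhood of a source $s$ is the clique $\mathrm{de}(s)$. Conversely, if $v\in\mathrm{de}(s)$ has a clique as its closed neighborhood, then each of these two neighborhoods contains the other.

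Define the *label* of $v$ to be the nonempty set $L(v)=\{i:v\in C_i\}$. Two distinct nodes are *twins* if they have the same label, or equivalently the same closed neighborhood in $\mathcal U$. An edge $v\to w$ is *admissible* if $L(v)\subseteq L(w)$, and *strict* if the inclusion is proper. Note that a directed cycle of admissible edges stays within one class of twins.

Put $B_i=\{v:L(v)=\{i\}\}$ and $W=\{v:|L(v)|\ge2\}$. A *source set* is a set $S=\{s_1,\dots,s_k\}$ with $s_i\in B_i$. We write $[\mathcal U]_S$ for the DAGs in $[\mathcal U]$ whose set of sources is $S$. Given $S$, a *core* is an acyclic set $G$ of admissible edges on $V\setminus S$. Set

$$Z=\{s_i\to w: w\notin S,\ i\in L(w)\},\qquad O(G)=\bigcup_{(v\to w)\in G}\{s_i\to w: i\in L(v)\},$$

and write $(G;Y)=G\cup(Z\setminus Y)$ for $Y\subseteq Z$. The first lemma restates the division into mandatory and optional edges due to Textor et al. (2015, Proposition 5.2).

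**Lemma 1.** *The sources of every DAG in $[\mathcal U]$ form a source set. For each source set $S$, the members of $[\mathcal U]_S$ are exactly the DAGs $(G;Y)$ with $G$ a core and $Y\subseteq O(G)$. In particular, $|[\mathcal U]_S|=\sum_G2^{|O(G)|}$ is odd.*

**Proof.** Let $\mathcal D\in[\mathcal U]$, and let $s_i$ be its source with $\mathrm{de}(s_i)=C_i$. Then $L(w)=\{i:w\in\mathrm{de}(s_i)\}$ for all $w$. Hence $s_i\in B_i$, and

$$L(w)=\bigcup_{v\in\mathrm{pa}(w)}L(v)\qquad\text{for all }w\notin S.\tag{1}$$

Conversely, suppose that a DAG satisfies (1) for a source set $S$ whose nodes have no parents. Labels are nonempty, so there are no other sources. Induction along a topological order shows that $w\in\mathrm{de}(s_i)$ if and only if $i\in L(w)$. Thus $\mathrm{de}(s_i)=C_i$ and the DAG lies in $[\mathcal U]_S$.

By (1), all edges of such a DAG are admissible, so it has the form $(G;Y)$ for a core $G$ and some $Y\subseteq Z$. The DAG $(G;Y)$ satisfies (1) exactly when, for each $s_i\to w$ in $Y$, some parent of $w$ in $G$ has $i$ in its label. This says that $Y\subseteq O(G)$. The sum is odd because $O(G)$ is empty only for $G=\emptyset$. ∎

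Let $\mathcal R(B)$ be the set of DAGs on $B$ with exactly one source. It is the UEC of the complete graph on $B$. Fix a source set $S$, and let $\mathcal N$ consist of those $(G;Y)\in[\mathcal U]_S$ for which every edge of $G$ has its head in $W$.

**Lemma 2.** *Given $(R_1,\dots,R_k,\mathcal D)\in\mathcal R(B_1)\times\dots\times\mathcal R(B_k)\times\mathcal N$, replace the edges of $\mathcal D$ inside each $B_i$ by $R_i$. This defines a bijection onto $[\mathcal U]$ that takes moves to moves.*

**Proof.** An admissible edge with its head in $B_i$ has its tail in $B_i$. So for $w\in B_i$, and admissible edges, (1) only says that $w$ has a parent. A digraph therefore lies in $[\mathcal U]$ if and only if

- its edges are admissible and form no cycle within a class of twins,
- each $B_i$ contains exactly one source, and
- (1) holds for all $w\in W$.

These conditions constrain the edges with heads in $B_1,\dots,B_k,W$ separately. The possibilities for $B_i$ form $\mathcal R(B_i)$. Choosing the star directed out of $s_i$ in every $B_i$ gives exactly $\mathcal N$. ∎

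We will find Gray codes for the factors. The DAGs with a given core form a hypercube, and the following condition lets us pass from one hypercube to the next.

**Definition 3.** A sequence of distinct cores $\emptyset=G_0,G_1,\dots,G_\ell$ is *paired* if consecutive entries differ by a move, and $G_i\cap G_{i+1}\neq\emptyset$ for every odd $i<\ell$.

> **Algorithm 1:** `lift`
>
> **input:** a paired sequence $G_0,\dots,G_\ell$
>
> 1. Output $(\emptyset;\emptyset)$.
> 2. For each odd $i\le\ell$, in increasing order:
>    - choose $y\in O(G_i)\cap O(G_{i+1})$, or $y\in O(G_i)$ if $i=\ell$;
>    - output $(G_i;Y)$ as $Y$ runs through a $y$-sweep of $O(G_i)$;
>    - if $i<\ell$, output $(G_{i+1};Y)$ as $Y$ runs backwards through a $y$-sweep of $O(G_{i+1})$.

**Lemma 4.** *For any choices made in it, Algorithm 1 outputs a Gray code of the DAGs in $[\mathcal U]_S$ with cores $G_0,\dots,G_\ell$. DAGs with the same core are consecutive, and reversals occur only where they occur in the input. If $\ell$ is even and $G_\ell$ is a single edge, the code is cyclic.*

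**Proof.** The element $y$ exists because $O(G_i)\cap O(G_{i+1})\supseteq O(G_i\cap G_{i+1})\ne\emptyset$. By Lemma 1, each of the DAGs in question is output once. Steps within a sweep insert or delete an edge of $Z$. The other steps go from $(G_i;\{y\})$ to $(G_{i+1};\{y\})$ for odd $i$, and from $(G_i;\emptyset)$ to $(G_{i+1};\emptyset)$ for even $i$. If $\ell$ is even, the last output is $(G_\ell;\emptyset)$, which proves the final claim. ∎

For an undirected graph $H$, let $\mathcal A(H)$ be the set of DAGs whose skeleton is a spanning subgraph of $H$. We build a Gray code for it by adding one edge of $H$ at a time. The alternation in Algorithm 2 follows the zigzag principle used for acyclic orientations by Savage et al. (1993) and Cardinal et al. (2023). The *states* of a pair $\{v,w\}$ are the three sets $\emptyset$, $\{v\to w\}$ and $\{w\to v\}$.

> **Algorithm 2:** `add_pair`
>
> **input:** a Gray code $\emptyset=G_0,\dots,G_\ell$ of $\mathcal A(H)$, with $\ell$ even and $G_\ell$ a single edge, and a non-edge $\{v,w\}$ of $H$
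>
> 1. Set $\sigma_0=\{v\to w\}$. Output $\emptyset$ and $\sigma_0$.
> 2. For $i=1,\dots,\ell$:
>    - output $G_i\cup\sigma_{i-1}$;
>    - set $\sigma_i=\emptyset$ if $i$ is odd and $\sigma_i=\{w\to v\}$ if $i=\ell$; otherwise let $\sigma_i$ be a nonempty state for which $G_i\cup\sigma_i$ and $G_{i+1}\cup\sigma_i$ are acyclic;
>    - if $G_i\cup\tau$ is acyclic for the state $\tau\notin\{\sigma_{i-1},\sigma_i\}$, output it;
>    - output $G_i\cup\sigma_i$.
> 3. Output $\sigma_\ell$.

**Lemma 5.** *If $H$ has $t\ge1$ edges, then $\mathcal A(H)$ has a Gray code $\emptyset=G_0,\dots,G_\ell$ with $\ell$ even and $G_\ell$ a single edge. If $t\ge2$, it can be chosen so that any two consecutive nonempty entries share an edge.*

**Proof.** Reversing all edges is an involution of $\mathcal A(H)$ that fixes only $\emptyset$, so $\ell$ is automatically even. For $t=1$, take $\emptyset,\{e\},\{\bar e\}$. For $t=2$, take

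$$\emptyset,\ \{e\},\ \{e,f\},\ \{e,\bar f\},\ \{\bar f\},\ \{\bar e,\bar f\},\ \{\bar e\},\ \{\bar e,f\},\ \{f\}.$$

For each further edge, apply Algorithm 2.

We first check that $\sigma_i$ exists. If $G_i$ and $G_{i+1}$ are nested, orient $\{v,w\}$ according to a topological order of the larger one. Otherwise they differ by reversing an edge between two nodes $a,b$, and $G_i\cap G_{i+1}$ has no directed path between $a$ and $b$ in either direction. Identifying $a$ with $b$ in $G_i\cap G_{i+1}$ therefore gives an acyclic digraph. A topological order of it expands to topological orders of $G_i$ and $G_{i+1}$ that disagree only on $\{a,b\}$. Since $\{v,w\}\neq\{a,b\}$, both orders orient $\{v,w\}$ in the same way. The choices of $\sigma_0$ and $\sigma_\ell$ create no cycles, because $G_1$ and $G_\ell$ are single edges.

Exactly one of $\sigma_{i-1},\sigma_i$ is empty, so these states are distinct. Hence every acyclic extension of every $G_i$ is output once. Any two states differ by a move, so the output is a Gray code, and it ends with a single edge. Two consecutive nonempty outputs both contain one of the sets $\sigma_0$, $\sigma_\ell$, $G_i$ or $G_i\cap G_{i+1}$ with $i\ge1$. All of these are nonempty, the last by induction. ∎

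**Lemma 6.** *For every nonempty $B$, the set $\mathcal R(B)$ has a cyclic Gray code.*

**Proof.** This is immediate for $|B|\le2$. Write $Z_r=\{r\to w:w\in B\setminus\{r\}\}$.

For $B=\{1,2,3\}$, let $P_{abc}=\{a\to b,\,b\to c\}$ and $T_{abc}=P_{abc}\cup\{a\to c\}$. Concatenate the sequences

$$T_{abc},\ P_{abc},\ Z_b,\ P_{cba},\ T_{cba}\qquad\text{for } abc=123,\ 312,\ 231.$$

This is a cyclic Gray code of all 15 members.

Now let $|B|\ge4$. For the source set $\{r\}$, the cores are all DAGs on $B\setminus\{r\}$. Lemmas 4 and 5 give a cyclic Gray code $\Gamma_r$ of the DAGs whose only source is $r$. Fix $\rho\in B$. We splice every other $\Gamma_r$ into $\Gamma_\rho$.

For $r\ne\rho$, let $X_r$ be obtained from $Z_r$ by reversing $r\to\rho$. Its source is $\rho$, and its core is the nonempty set $\{r\to w:w\ne r,\rho\}$. At least two DAGs have this core, and they are consecutive in $\Gamma_\rho$. Hence $X_r$ stands next to $X_r\cup\{e_r\}$ in $\Gamma_\rho$, for some edge $e_r=(\rho\to w)$ with $w\neq r$.

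Each neighbor of $Z_r$ on the cycle $\Gamma_r$ consists of $Z_r$ and one edge on $B\setminus\{r\}$. By permuting $B\setminus\{r\}$, we can make either neighbor equal to $Z_r\cup\{e_r\}$. Cutting the cycle there gives a Gray code with ends $Z_r$ and $Z_r\cup\{e_r\}$, in whichever order we prefer. These ends differ by one reversal from $X_r$ and $X_r\cup\{e_r\}$, respectively, so we can insert this code between those two entries of $\Gamma_\rho$. The $X_r$ have distinct cores, so the insertions do not interfere with each other. ∎

For the last factor, let $t$ be the number of pairs of twins in $W$, and let $a$ be the number of strict edges on $V\setminus S$.

**Lemma 7.** *The set $\mathcal N$ has a Gray code. If $t\ge1$ and $t+a\ge2$, it has a cyclic one.*

**Proof.** Let $H$ be the graph on $W$ that joins twins. Strict edges have their heads in $W$ and lie on no cycle of admissible edges. So the cores occurring in $\mathcal N$ are the sets $G\cup X$, where $G\in\mathcal A(H)$ and $X$ is any set of strict edges on $V\setminus S$. Let $\emptyset=X_0,\dots,X_m$, with $m=2^a-1$, be the binary reflected Gray code on these sets $X$. There are four cases.

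(i) $t=0$. Consecutive $X_j$ are nested, so $X_0,\dots,X_m$ is paired and Lemma 4 applies.

(ii) $t=1$ and $a=0$. The cores are $\{e\}$, $\emptyset$ and $\{\bar e\}$. List the DAGs with core $\{e\}$ along a backward sweep, then $(\emptyset;\emptyset)$, and then those with core $\{\bar e\}$ along a sweep.

(iii) $t\ge2$ and $a=0$. Lemmas 4 and 5 give a cyclic Gray code.

(iv) $t\ge1$ and $a\ge1$. Take $G_0,\dots,G_\ell$ from Lemma 5. Replace each $G_i$ with $i\ge1$ by the run $G_i\cup X_0,\dots,G_i\cup X_m$, read forwards for odd $i$ and backwards for even $i$. Each run has even length and all its entries contain $G_i\neq\emptyset$, so the new sequence is paired. It has an even number of nonempty entries and ends with the single edge $G_\ell$. Algorithm 1 thus yields a cyclic Gray code that misses exactly the DAGs with cores $X_1,\dots,X_m$.

We make room for these in the first run. Write $G_1=\{e\}$. The tail of $e$ lies in $W$, so $|O(G_1)|\ge2$. Algorithm 1 treats the cores $G_1\cup X_{2h}$ and $G_1\cup X_{2h+1}$ together. Since $X_{2h}$ and $X_{2h+1}$ are nested, some $y'$ lies in $O(X_j)$ for each nonempty $X_j$ among the two. Choose $y\in O(G_1)\setminus\{y'\}$, and for each such $X_j$ use a $y$-sweep of $O(G_1\cup X_j)$ with second entry $\{y'\}$.

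For every $j\ge1$, the DAGs $(G_1\cup X_j;\emptyset)$ and $(G_1\cup X_j;\{y'\})$ are now consecutive. Deleting $e$ from them gives $(X_j;\emptyset)$ and $(X_j;\{y'\})$. These are the ends of the listing of all DAGs with core $X_j$ along a $y'$-sweep. Inserting this listing between them, for every $j\geq1$, gives a cyclic Gray code of $\mathcal N$. ∎

We can now strengthen the connectivity statement of Markham et al. (2022, Theorem 9). The proof does not use their theorem.

**Theorem 8 (Gray Code Theorem).** *Every UEC $[\mathcal U]$ has a Gray code, and one can be generated from $\mathcal U$ with polynomial delay in polynomial space. The class fails to have a cyclic Gray code if and only if one of the following holds:*

1. *$\mathcal U$ has no twins and $[\mathcal U]$ has more than one member.*
2. *The source set is unique, exactly one pair of non-source nodes has nested labels, and these two nodes are twins.*

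**Proof.** A Gray code exists by Lemmas 2, 6 and 7 and the product construction.

If some $|B_i|\ge2$, then neither condition holds. In this case $\mathcal R(B_i)$ has a cyclic Gray code with at least two entries, so $[\mathcal U]$ has a cyclic Gray code.

Suppose instead that all $|B_i|=1$, so that $[\mathcal U]=[\mathcal U]_S=\mathcal N$. Condition 1 then says that $t=0$ and $a\ge1$, and condition 2 says that $t=1$ and $a=0$. If neither holds, then the class is a single DAG or Lemma 7 gives a cyclic code.

Under condition 1, no edge is admissible in both directions. So every move within the class changes the parity of the number of edges. The size of the class is odd by Lemma 1 and exceeds one, so no Gray code is cyclic.

Under condition 2, the cores are $\emptyset$, $\{e\}$ and $\{\bar e\}$. The sets $O(\{e\})$ and $O(\{\bar e\})$ are disjoint, since their edges have different heads. Hence no move within the class changes the core of $(\{e\};Y)$ when $Y\neq\emptyset$. It follows that $(\{e\};\emptyset)$ is a cut vertex of the graph of moves, and again no Gray code is cyclic.

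It remains to bound the delay and space. The cliques and labels are computable in polynomial time, and so is the next entry of a sweep in either direction. We run each construction as a generator that reads its input only when needed.

Lemma 5 is a chain of at most $\binom{|V|}{2}$ copies of Algorithm 2. Each copy stores a bounded number of DAGs. Apart from the known entry $G_0$, it reads at most one new input entry per output. So the chain has polynomial delay and space.

Algorithm 1 and the constructions in Lemmas 6 and 7 add a bounded number of further stages. Each reads its input forwards with bounded look-ahead, which suffices to recognize the places for insertions. The relabelling in Lemma 6 needs only the first and last nonempty cores, and these are the two orientations of the pair added last.

Finally, start with $\mathcal N$ and attach the factors $\mathcal R(B_i)$ one at a time. For each entry of the listing built so far, visit all members of $\mathcal R(B_i)$ in cyclic order, beginning at the member where the previous round stopped. The result is a Gray code of the product. Each of these $k$ stages stores one generator for $\mathcal R(B_i)$ and the first entry of its current round, and it makes at most one request to the preceding stage per output. ∎

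The smallest instance of condition 2 is the complete graph on four nodes with one edge removed. Its nine DAGs form a triangle of moves with a square attached at each of two corners.

### 2.2 Gray Codes for a Fixed Source Set

Reversals are needed to change the source set. Indeed, an insertion cannot create a source, and all members of $[\mathcal U]$ have $k$ sources. We now show that reversals can be avoided when the source set is fixed.

**Lemma 9.** *If the set of cores for $S$ has a reversal-free Gray code, then so does $[\mathcal U]_S$.*

**Proof.** Read the code from the entry $\emptyset$ outwards in both directions. Consecutive entries are nested, so both sequences are paired. Apply Lemma 4 to each, and join the two outputs at their common first entry $(\emptyset;\emptyset)$. ∎

A connected bipartite graph is *laceable* if any two vertices of opposite colors are the ends of a Hamilton path. The next fact is known (cf. Simmons, 1978), and we include its short proof.

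**Lemma 10.** *The Cartesian product of a path and a hypercube of dimension at least two is laceable.*

**Proof.** The 4-cycle is laceable. So it suffices to show that if $X$ is laceable and has at least four vertices, then its product with a path on $p$ vertices is laceable. View the product as $p$ layers and use induction on $p$. Let $p\geq2$, and let $x,y$ have opposite colors.

If $x$ lies in the first layer and $y$ in the last, traverse the layers in order along Hamilton paths. Each layer is entered at a vertex with the color of $x$, so the last path can end at $y$.

Otherwise we may assume, by symmetry, that neither vertex lies in the last layer. Take a Hamilton path from $x$ to $y$ through the first $p-1$ layers. Layer $p-1$ contains an inner vertex of this path, and at most one of its two path edges leaves the layer. So the path uses an edge within layer $p-1$. Replace this edge by a detour along a Hamilton path of layer $p$. ∎

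**Theorem 11.** *The set of all DAGs on $n$ labelled nodes has a reversal-free Gray code.*

**Proof.** We use induction on $n$. The cases $n\le1$ are trivial, and for $n=2$ take $\{e\},\emptyset,\{\bar e\}$. Let $n\ge3$, fix a node $r$, and let $T$ be the set of the other nodes. For $A\subseteq T$, let $\mathcal P_A$ be the set of DAGs with $\mathrm{de}(r)=A\cup\{r\}$. These sets partition the DAGs. By the *parity* of a DAG we mean the parity of its number of edges.

*The parts.* A member of $\mathcal P_A$ is given by three independent choices:

- a DAG on $A\cup\{r\}$ whose only source is $r$,
- a DAG on $T\setminus A$, and
- any set of edges from $T\setminus A$ to $A\cup\{r\}$.

The cores of the first family are the DAGs on $A$, so it has a reversal-free Gray code by induction and Lemma 9. In particular, $\mathcal P_T$ has one. The second family has one by induction. For $A\neq T$, the third family is a hypercube of dimension $(|A|+1)(n-1-|A|)\ge2$. By the product construction and Lemma 10, any two members of such a $\mathcal P_A$ with opposite parities are the ends of a reversal-free Gray code of $\mathcal P_A$.

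*Links between parts.* Let $A\subsetneq A'\subsetneq T$. Pick $v\in A'\setminus A$ and $x\in T\setminus A'$, and put

$$\mathcal D=\{r\to u:u\in A\}\cup\{v\to u:u\in A'\setminus(A\cup\{v\})\}.$$

Both $\mathcal D$ and $\mathcal D\cup\{x\to r\}$ lie in $\mathcal P_A$, and inserting $r\to v$ takes both into $\mathcal P_{A'}$. So each of the two parts has members of both parities that are one insertion or deletion away from the other part. Consequently, wherever we enter one of these parts, we can list it completely and then step into the other.

*The order of the parts.* If $|T|\ge3$, the proper subsets of $T$ have a cyclic order in which consecutive sets are nested. To see this, start from the list $\{a\},\emptyset,\{b\}$ for a two-element set. If $A_1,\dots,A_p$ lists the proper subsets of $T'$ with consecutive sets nested, then

$$A_1,\ T',\ A_2,\dots,A_p,\ A_p\cup\{x\},\dots,A_1\cup\{x\}$$

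is a cyclic order of the required kind for $T'\cup\{x\}$, where $x\notin T'$.

*The code.* First list $\mathcal P_T$. If $n\ge4$, let $v$ be the second node in a topological order of the last DAG listed. Its only parent is $r$, so deleting $r\to v$ leads into some $\mathcal P_A$ with $A\ne T$. Follow the cyclic order from $A$, listing each part and then stepping into the next.

If $n=3$, the code of $\mathcal P_T$ given by Lemma 9 ends with a path $r\to a\to b$. Delete $a\to b$, and list the remaining parts in the order $\{a\},\emptyset,\{b\}$. ∎

**Theorem 12.** *For every source set $S$, the set $[\mathcal U]_S$ has a reversal-free Gray code. No such code is cyclic unless $[\mathcal U]_S$ is a single DAG.*

**Proof.** A core is given by an arbitrary DAG on each class of twins in $V\setminus S$, together with an arbitrary set of strict edges on $V\setminus S$. By Theorem 11 and the product construction, the cores have a reversal-free Gray code, and Lemma 9 applies. Parities alternate along any such code, and $|[\mathcal U]_S|$ is odd by Lemma 1. This gives the second claim. ∎

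### 2.3 The Length of the Gray Code

The size of an MEC can be computed in polynomial time (Wienöbst et al., 2021). Lemma 1 shows that UECs behave differently. We use that counting the independent sets of a graph is #P-complete (Provan and Ball, 1983), and has no fully polynomial randomized approximation scheme (FPRAS) unless $\mathrm{NP}=\mathrm{RP}$ (Dyer et al., 2002).

**Theorem 13.** *Computing $|[\mathcal U]|$ from $\mathcal U$ is #P-complete, and there is no FPRAS for it unless $\mathrm{NP}=\mathrm{RP}$. This holds even when $\mathcal U$ has no twins.*

**Proof.** Membership in $[\mathcal U]$ can be tested in polynomial time, so the problem lies in #P.

Let $H$ be a nonempty graph with $h$ nodes, $m$ edges and $i(H)$ independent sets. We may assume that its minimum degree is at least two. Indeed, adding two nodes adjacent to all others increases $i(H)$ by exactly two, which preserves exact counting and changes relative errors by a bounded factor.

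Let $q>h$. Construct a DAG on the nodes of $H$, a further node $z$, and $q$ sources for each edge of $H$. Each source points to $z$ and to both ends of its edge. Let $\mathcal U$ be the unconditional dependence graph of this DAG.

Every node of $H$ lies on at least two edges, and two nodes share at most one. So their labels are pairwise incomparable, have size at least two, and are properly contained in $L(z)$. Thus $\mathcal U$ has no twins, and its cores are the sets $\{x\to z:x\in X\}$ for $X\subseteq V(H)$. If $c(X)$ counts the edges of $H$ that meet $X$, then Lemma 1 gives $|[\mathcal U]|=\sum_X2^{q\,c(X)}$. We have $c(X)=m$ exactly when the complement of $X$ is independent, and hence

$$i(H)\ \le\ 2^{-qm}\,|[\mathcal U]|\ \le\ i(H)+2^{h-q}.$$

Taking $q=h+1$ recovers $i(H)$ exactly. Taking $q=h+\lceil\log_2(1/\varepsilon)\rceil$ makes the last term at most $\varepsilon\, i(H)$, so an FPRAS for $|[\mathcal U]|$ would give one for $i(H)$. ∎

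## 3. Discussion

The moves that characterize unconditional equivalence can visit every DAG in a class exactly once (Theorem 8), and reversals are unnecessary once the sources are known (Theorem 12). Together with Theorem 13, this is the opposite of the situation for MECs, which are easy to count but need not have Gray codes.

Two natural extensions of Theorem 8 fail. First, consider the star with three edges directed out of its center. Its $d$-separation statements with conditioning sets of size at most one already force the skeleton and exclude v-structures. So for every bound $j\ge1$ on the size of conditioning sets, its equivalence class consists of four DAGs. Their graph of moves is $K_{1,3}$, which has no Hamilton path. Order zero is therefore the only order at which Gray codes always exist. Second, the theorem does not pass to essential graphs. The UEC of the triangle contains four MECs, and single moves again join them as $K_{1,3}$.

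We have not determined which pairs of DAGs can be the two ends of a Gray code, nor the least number of reversals that a Gray code of a whole UEC must use. We have also not optimized the delay. This would be useful for exhaustive scoring within an estimated UEC, since each step changes at most two terms of a decomposable score.
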